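# A SHORT CONVERGENCE PROOF FOR HAN'S VARIABLE METRIC MINIMAX METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the global convergence of Han's method for minimizing the maximum of finitely many smooth functions. The assumptions are Han's: the maximum is bounded below, the Hessians are bounded, and the matrices of the method are uniformly positive definite. The interpolation formula for the stepsize has a denominator which the rejection of a trial step bounds from below and Taylor's theorem bounds from above. This one double inequality shows both that the line search is finite and that no trial stepsize is small. It follows that the method either stops at a stationary point or generates square summable search directions.

## 1. Introduction

Let $f_1,\ldots,f_m$ be twice continuously differentiable real functions on $R^n$, and let

$$\gamma(x)=\max_{i=1,\ldots,m} f_i(x). \tag{1.1}$$

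Han [5] proposed to minimize $\gamma$ by a line search along directions $p^k$ obtained from quadratic programs with variable matrices $B_k$. His main result [5, Theorem 3.8] assumes that $\gamma$ is bounded below, that the Hessians $f_i''$ are bounded, and that the $B_k$ are uniformly positive definite. It asserts that the method stops at a stationary point or else $\liminf\|p^k\|=0$. No upper bound is assumed on the iterates, the gradients or the matrices.

We prove this theorem for the same method and under the same assumptions, with the stronger conclusion $\sum\|p^k\|^2<\infty$. Han's proof, like the shorter arguments now standard for such methods, finds an interval of acceptable stepsizes and then compares the accepted step with the last rejected one. We dispense with both steps by reading a lower bound for the stepsize directly from the formula that produces it. The proof uses only Taylor's theorem and elementary convexity.

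Section 2 recalls the method and discusses earlier arguments. Section 3 contains the proof, followed by short derivations of Han's other global convergence results.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and the derivative $f_i'(x)$ is a row vector. Results of [5] are numbered as in the 1977 report.

## 2. The Method

Put $I(x)=\{i: f_i(x)=\gamma(x)\}$. A point $x$ is *stationary* if

$$0\in\mathrm{conv}\{f_i'(x): i\in I(x)\}. \tag{2.1}$$

Given a point $x^k$ and a symmetric positive definite matrix $B_k$, let $(p^k,\delta_k)$ solve

$$\begin{aligned}&\min_{(p,\delta)\in R^{n+1}} && \delta+\tfrac12p^TB_kp\\ &\text{s.t.} && f_i(x^k)+f_i'(x^k)p\le\delta,\qquad i=1,\ldots,m.\end{aligned} \tag{2.2}$$

There is exactly one solution, since eliminating $\delta$ leaves a continuous, strongly convex function of $p$. We write

$$q_k=(p^k)^TB_kp^k,\qquad E_k(\beta)=\gamma(x^k+\beta p^k)-\gamma(x^k)+\beta q_k .$$

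The method stops if $p^k=0$. Otherwise it tries stepsizes $\beta_0=1,\beta_1,\ldots$ in turn. For a fixed $\omega\in(0,\frac12)$, a trial $\beta$ is accepted if

$$\gamma(x^k+\beta p^k)\le\gamma(x^k)-\omega\beta q_k, \tag{2.3}$$

that is, if $E_k(\beta)\le(1-\omega)\beta q_k$. A rejected trial $\beta_j$ is followed by

$$\beta_{j+1}=\max\Big\{0.1\beta_j,\ \frac{\beta_j^2q_k}{2E_k(\beta_j)}\Big\}. \tag{2.4}$$

The first accepted trial is called $\alpha_k$, and $x^{k+1}=x^k+\alpha_kp^k$. Formulas (2.3) and (2.4) are (2.7) and (2.8) of [5], where $-q_k$ is denoted by $\lambda_k$. The second entry in (2.4) minimizes an interpolating parabola, and the first is a safeguard against very short steps.

We now describe the earlier proofs. Let $M$ bound the Hessians and let $\eta>0$ bound the eigenvalues of the $B_k$ from below. Han derives a descent estimate from the Kuhn-Tucker conditions of (2.2). One argument by contradiction shows that the line search is finite. A second supposes $\|p^k\|\ge\varepsilon$, deduces $\alpha_k\to0$, and shows that the last rejected trial should eventually have been accepted.

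The shortest earlier argument we know is the usual analysis of Armijo's rule [1]. It is used for the linearization method by Pshenichnyi and Danilin [8], for convex-composite functions by Burke and Engle [2, Theorem 4.1], and for regularized problems by Lee and Wright [6, Section 3.1]. A recent smooth version with variable reduction factors is [4, Lemma 3 and Proposition 1]. Adapted to Han's method, it needs three steps between the descent estimate and the final summation:

1. Every $\beta\le\min\{1,2(1-\omega)\eta/M\}$ is acceptable.
2. Formula (2.4) shrinks the trials geometrically, so one of them is accepted.
3. Either $\alpha_k=1$, or there is a last rejected trial, and then step 1 and the safeguard give $\alpha_k\ge0.2(1-\omega)\eta/M$.

Our proof keeps only the calculation in step 2. Once the descent estimate is inserted into that calculation, steps 1 and 3 are unnecessary.

The ingredients have precedents. Lemma 3.2 below is Han's descent estimate [5, Lemma 3.3]. We prove it by the familiar comparison of a minimizer with its own multiples, as in [6, Corollary 1]. The closest work on the stepsize is that of Cavalcanti, Lessard and Wilson [3]. For a single smooth function, their adaptive Armijo rule with suitable parameters coincides with (2.4), and their Proposition 9 gives a lower bound independent of the safeguard. A related smooth line search is analyzed in [7]. Our contribution is to observe that a bound of this kind holds for the nondifferentiable function $\gamma$, although $-q_k$ need not be its slope along $p^k$, and that it can replace the usual line search analysis.

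## 3. Convergence

We begin with the case in which the method stops.

**Theorem 3.1:** If $p^k=0$, then $x^k$ is stationary.

**Proof:** If (2.1) fails at $x^k$, then separating the origin from the convex hull gives a vector $u$ with $f_i'(x^k)u\le-1$ for all $i\in I(x^k)$. The other indices have $f_i(x^k)<\gamma(x^k)$. Hence for small $t>0$ the pair $(tu,\gamma(x^k)-t)$ is feasible in (2.2), with objective value $\gamma(x^k)-t+\frac12t^2u^TB_ku<\gamma(x^k)$. Every feasible pair $(0,\delta)$ has value at least $\gamma(x^k)$, so $p^k\ne0$. ■

In the remaining proofs we drop the index $k$ when only one iteration is involved.

**Lemma 3.2:** If $\|f_i''\|\le M$ on the segment from $x^k$ to $x^k+p^k$ for every $i$, then

$$E_k(\beta)\le\tfrac12M\beta^2\|p^k\|^2,\qquad 0\le\beta\le1 .$$

**Proof:** Put $d=\delta-\gamma(x)$. The feasible set of (2.2) is convex and contains $(0,\gamma(x))$ and the solution $(p,\delta)$. It therefore contains $(\beta p,\gamma(x)+\beta d)$ for $0\le\beta\le1$. The objective value $\gamma(x)+\beta d+\frac12\beta^2q$ of this pair is least at $\beta=1$, so its derivative there satisfies $d+q\le0$. Feasibility now gives

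$$f_i(x)+\beta f_i'(x)p\le\gamma(x)-\beta q,\qquad i=1,\ldots,m.$$

By Taylor's theorem, $f_i(x+\beta p)$ exceeds the left side by at most $\frac12M\beta^2\|p\|^2$. Take the maximum over $i$. ■

We can now prove the main theorem.

**Theorem 3.3:** Let $\gamma$ be bounded below. Suppose there are $M,\eta>0$ such that $\|f_i''(x)\|\le M$ and $x^TB_kx\ge\eta\|x\|^2$ for all $x$, $i$ and $k$, and put $c=\min\{1,\eta/M\}$. Then every line search ends after finitely many trials with $\alpha_k\ge c$, and

$$\sum_k\|p^k\|^2\le\frac{\gamma(x^0)-\inf\gamma}{\omega c\eta}. \tag{3.1}$$

In particular, either the method stops at a stationary point or $p^k\to0$.

**Proof:** Put $r=1/(2-2\omega)$, so that $\frac12<r<1$. Let $p\ne0$ and let a trial $\beta\in(0,1]$ be rejected. The rejection, Lemma 3.2 and $M\|p\|^2\le q/c$ give

$$(1-\omega)\beta q<E(\beta)\le\frac{\beta^2q}{2c},\qquad\text{that is,}\qquad c\le\frac{\beta^2q}{2E(\beta)}<r\beta . \tag{3.2}$$

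By (2.4) the next trial lies in $[c,r\beta]$. Since $\beta_0=1$, every trial satisfies $c\le\beta_j\le r^j$. Thus there are only finitely many trials, and $\alpha_k\ge c$. By (2.3),

$$\gamma(x^k)-\gamma(x^{k+1})\ge\omega cq_k\ge\omega c\eta\|p^k\|^2 .$$

Summation gives (3.1). The last assertion follows from (3.1) and Theorem 3.1. ■

This completes the proof of Han's theorem, including the fact that the method is well defined. The safeguard entered only through $0.1\le r$, so the theorem remains true if the safeguard is deleted from (2.4).

The bound $\alpha_k\ge c$ can be attained. Take $m=n=1$, $f_1(x)=\frac12Mx^2$, $B_k=\eta$ and $x^k\ne0$, with $2\le M/\eta\le10$. Lemma 3.2 then holds with equality, the unit step is rejected, and the next trial $\eta/M$ is accepted.

We turn to the consequences drawn in [5]. They involve multipliers, which we have not needed so far. Since the constraints of (2.2) are affine, the Kuhn-Tucker theorem provides $v^k\ge0$ with $\sum_iv_i^k=1$ such that

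$$B_kp^k+\sum_iv_i^kf_i'(x^k)^T=0,\qquad v_i^k\big(f_i(x^k)+f_i'(x^k)p^k-\delta_k\big)=0\quad(i=1,\ldots,m). \tag{3.3}$$

The next result contains [5, Corollary 3.9].

**Corollary 3.4:** In addition to the assumptions of Theorem 3.3, let $\|f_i'(x^k)\|\le G$ and $\|B_k\|\le\rho$ for all $i$ and $k$. Then

$$\Big\|\sum_iv_i^kf_i'(x^k)\Big\|\le\rho\|p^k\|,\qquad 0\le\sum_iv_i^k\big(\gamma(x^k)-f_i(x^k)\big)\le G\|p^k\|. \tag{3.4}$$

Hence both residuals vanish at the last iterate or tend to zero.

**Proof:** The first bound is immediate from (3.3). Summing the complementarity equations in (3.3) gives $\sum_iv_if_i(x)=\delta+q$, and any constraint of (2.2) with index in $I(x)$ gives $\delta\ge\gamma(x)-G\|p\|$. Therefore

$$0\le\sum_iv_i\big(\gamma(x)-f_i(x)\big)=\gamma(x)-\delta-q\le G\|p\|-q. \tag{3.5}$$

This proves (3.4), and Theorem 3.3 gives the rest. ■

Finally we recover [5, Theorem 3.10 and Corollary 3.11]. Here no global bound on the Hessians is assumed, so we must allow for trial points outside the level set.

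**Corollary 3.5:** Suppose that for some $l$ the set $\Omega=\{x:\gamma(x)\le\gamma(x^l)\}$ is bounded and convex, and that $\gamma$ is convex on $\Omega$. Suppose also that the eigenvalues of $B_k$ lie in $[\eta,\rho]$ for $k\ge l$, where $\eta>0$. Then either the method stops at a minimizer of $\gamma$, or $\gamma(x^k)\to\min\gamma$ and the distance from $x^k$ to the set of minimizers tends to zero.

**Proof:** The set $\Omega$ is compact, so $\gamma$ is bounded below and the gradients have a bound $G$ on $\Omega$. Inequality (3.5) uses no Hessian bound. At an iterate $x^k\in\Omega$ with $k\ge l$, it gives $\eta\|p\|^2\le q\le G\|p\|$. The segment in Lemma 3.2 thus lies in the compact set of points within distance $G/\eta$ of $\Omega$, where the Hessians have a bound $M$. The proof of Theorem 3.3 uses the Hessians only on these segments, and (2.3) keeps the next iterate in $\Omega$. So the conclusions of Theorem 3.3 and Corollary 3.4 hold for the method started at $x^l$.

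Let $\bar x$ be the last iterate or any limit point of the iterates. By (3.4) and the compactness of the unit simplex, there is a convex combination $L=\sum_i\bar v_if_i$ with $L'(\bar x)=0$ and $L(\bar x)=\gamma(\bar x)$. Since $L\le\gamma$, for $y\in\Omega$ and $t\downarrow0$ convexity gives

$$t\big(\gamma(y)-\gamma(\bar x)\big)\ge\gamma\big(\bar x+t(y-\bar x)\big)-\gamma(\bar x)\ge L\big(\bar x+t(y-\bar x)\big)-L(\bar x)=o(t).$$

Thus $\bar x$ minimizes $\gamma$ on $\Omega$, and hence on $R^n$. If the sequence is infinite, it stays in a compact set and all its limit points are minimizers, which gives both limits. ■

## 4. Conclusions

Under Han's assumptions the convergence of his method rests on the double inequality (3.2). One side makes the trial stepsizes decrease geometrically, and the other keeps all of them at least $\min\{1,\eta/M\}$.

Compared with the original proof, this removes the multipliers and both limiting arguments by contradiction. The standard Armijo analysis is already short and also yields square summability, so the saving there is smaller. We remove the interval of acceptable steps, the case distinction on the last rejected trial, and the reliance on the safeguard. The stepsize bound also improves from $\min\{1,0.2(1-\omega)\eta/M\}$ to $\min\{1,\eta/M\}$. The shortcut depends on the interpolation formula (2.4) and does not apply to backtracking by a fixed factor.

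## References

[1] L. Armijo, "Minimization of functions having Lipschitz continuous first partial derivatives", Pacific J. Math. 16 (1966) pp. 1-3.

[2] J.V. Burke and A. Engle, "Line search and trust-region methods for convex-composite optimization", arXiv:1806.05218 (2018).

[3] J.V. Cavalcanti, L. Lessard and A.C. Wilson, "Adaptive backtracking line search", arXiv:2408.13150 (2024).

[4] H. Hamaguchi, N. Marumo and A. Takeda, "Practical regularized quasi-Newton methods with inexact function values", arXiv:2603.10642 (2026).

[5] S.P. Han, "Variable metric methods for minimizing a class of nondifferentiable functions", Report TR77-322, Department of Computer Science, Cornell University (1977); Mathematical Programming 20 (1981) pp. 1-13.

[6] C.-P. Lee and S.J. Wright, "Inexact successive quadratic approximation for regularized optimization", arXiv:1803.01298 (2018).

[7] A. Neumaier and M. Kimiaei, "An improvement of the Goldstein line search", manuscript, Optimization Online (2023).

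[8] B.N. Pshenichnyi and Yu.M. Danilin, Numerical methods in extremal problems (Mir, Moscow, 1978).
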